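\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{One-pass storage for the condition numbers of the mixed least squares-total least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\noindent\hrulefill

\begin{abstract}
When the rows of an $m\times n$ mixed least squares-total least squares (MTLS) problem are read once and then discarded, $O(n^2)$ stored numbers determine the solution and its normwise condition number. We prove that no such compact form exists for the mixed and componentwise condition numbers, or for their Kronecker-product-free upper bounds due to Liu, Zhang and Shen (arXiv:2012.01666). Let $n\ge6$, $m\ge2n$, and let the data be $\tau$-bit integers with $\tau$ at least a large constant times $\log(m\alpha)$. A one-pass method that returns a guaranteed upper bound within a factor $\alpha$ then needs $\Omega(\min\{mn,n^3\}\tau)$ bits in the worst case, and this order is attained for $\alpha\ge\sqrt m$. For $\alpha=1+\varepsilon$ with $2^{-n/6}\le\varepsilon\le1/10$, and $\tau$ a large constant times $\log(m/\varepsilon)$, the least storage is $\min\{mn,n^3/\varepsilon^2\}$ for deterministic methods and $\min\{mn,n^2/\varepsilon^2\}$ for methods that may fail with probability $1/3$, up to powers of $\log(m/\varepsilon)$. The number of exact columns is arbitrary, so that least squares and total least squares are included.\\

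\noindent\textbf{Keywords}~~mixed least squares-total least squares; condition number; storage; lower bound; row updating; $\ell_1$ norm.
\end{abstract}
\noindent\hrulefill

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$, $m>n$, be the data of a linear model
$$Ax\approx b.$$
Suppose that $A=[A_1,A_2]$, where the $n_1$ columns of $A_1$ are exact, while the $n_2=n-n_1$ columns of $A_2$ and the vector $b$ carry errors. The mixed least squares-total least squares (MTLS) problem \cite{lw,vv} is
\begin{equation}
\min_{E_2,f}\|[E_2,f]\|_F\quad\mbox{subject to}\quad [A_1,\ A_2+E_2]\,x=b+f.\label{mtls}
\end{equation}
Its extreme cases are the least squares (LS) problem, $n_2=0$, and the total least squares (TLS) problem \cite{gv}, $n_1=0$. In system identification and regression the rows of $[A,b]$ often arrive one at a time. They need not be kept, because the solution depends only on the triangular QR factor of $[A,b]$, which can be updated. We ask what has to be kept if an error bound is also wanted.

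Compact formulae for the normwise condition number of the TLS problem were given by Baboulin and Gratton \cite{bg} and by Jia and Li \cite{jl}. Mixed and componentwise condition numbers were obtained by Cucker et al.\ \cite{cdw} for LS and by Diao and Sun \cite{ds} for TLS. For MTLS, Zheng and Yang \cite{zy} found the derivative of the solution. Liu, Zhang and Shen \cite{lzs} gave another expression for this $n\times m(n+1)$ matrix and then set out to reduce the storage it requires. They wrote the normwise condition number in terms of an $n\times n$ matrix \cite[Theorem 3]{lzs}. For the mixed and componentwise condition numbers, which they recommend for badly scaled data, they gave upper bounds that use $O(mn)$ numbers \cite[Theorem 5]{lzs}.

Lower bounds for condition estimation are scarcer. Demmel et al.\ \cite{ddm} related the running time of guaranteed estimators to that of testing whether a matrix product is zero. For storage, Clarkson and Woodruff \cite{cw} and Dagan et al.\ \cite{dks} proved bounds quadratic in $n$ for solving regression problems in one pass. Closest to our work is the problem of storing a single seminorm $g\mapsto\|Vg\|_1$ on $\R^n$ within a factor $1+\varepsilon$. Li et al.\ \cite{lww} showed that, up to logarithms, $n/\varepsilon^2$ bits are needed to evaluate it at one vector not known in advance. For evaluation at all vectors they proved $\Omega(n^2)$ for fixed $\varepsilon$ and conjectured $n^2/\varepsilon^2$. The near-optimal lower bound for subspace embeddings that motivated the conjecture was recently obtained by Li \cite{li}. Row sampling \cite{cp,ta} stores one such seminorm in $n^2/\varepsilon^2$ numbers up to logarithms, so this problem too is quadratic in $n$.

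In this paper we show that guaranteed bounds for the mixed and componentwise condition numbers have a \emph{cubic} cost in one pass. The reason is that one MTLS problem can hold a number of unrelated $\ell_1$ seminorms proportional to $n$, and $n+1$ further rows can make its condition number display any one of them at a chosen vector (Theorem \ref{t:family}). For $n\ge6$, $m\ge2n$ and data with at least a constant times $\log(m\alpha)$ bits, we deduce that a guaranteed bound within a factor $\alpha$ needs $\Omega(\min\{mn,n^3\})$ words (Theorem \ref{t:any}). Thus, for $m\le n^2$, the storage $O(mn)$ of the bounds in \cite{lzs} cannot be reduced by more than a constant factor in one pass, even at the price of a polynomially large overestimate. Theorem \ref{t:cont} is an analogue for real data, Theorem \ref{t:eps} treats the factor $1+\varepsilon$ for $2^{-n/6}\le\varepsilon\le1/10$, and Theorem \ref{t:upper} gives methods that match these bounds up to logarithms. The lower bounds concern worst-case data. They depend both on the single pass and on the guarantee: a second pass, or a chance of underestimating, brings the storage for a fixed factor down to nearly $n^2$.

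We use the following notation. $I_n$ is the identity matrix, $e_j$ is a coordinate vector, $1_n$ is the vector of ones, and $O$ is a zero block. Absolute values and quotients of vectors are entrywise, ${\rm vec}$ stacks columns, $\otimes$ is the Kronecker product, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. Logarithms are to base 2, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $C=[A,b]=(c_{ij})$ and denote its $i$th row by $c_i^T$.

Let $K$ be the derivative of the MTLS solution $x$ with respect to ${\rm vec}(C)$, and put $\theta=|K|\,{\rm vec}(|C|)$. The normwise, mixed and componentwise condition numbers are \cite{lzs}
$$
\kappa(A,b)=\frac{\|K\|_2\|C\|_F}{\|x\|_2},\qquad
m(A,b)=\frac{\|\theta\|_\infty}{\|x\|_\infty},\qquad
c(A,b)=\Big\|\frac{\theta}{x}\Big\|_\infty .
$$
Zero entries in $C$ are allowed, as in \cite[Example 3]{lzs}; componentwise perturbations leave them unchanged.

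\section{MTLS problems with prescribed condition numbers}

Let $W={\rm diag}(O_{n_1},I_{n_2})$ and $\tilde W={\rm diag}(W,1)$. By \cite{lw} and \cite[Lemma 1]{lzs}, the solution of (\ref{mtls}) is the unique minimizer in
\begin{equation}
\tilde\sigma^2=\min_x\frac{\|Ax-b\|_2^2}{1+x^TWx},\label{ray}
\end{equation}
provided that the genericity condition holds. This condition can be written as
\begin{equation}
\tilde\sigma>0\quad\mbox{and}\quad P=A^TA-\tilde\sigma^2W\ \mbox{is positive definite}.\label{gen}
\end{equation}
We call $C$ \emph{admissible} if (\ref{gen}) holds and $x$ has no zero entry. Put $z=[x^T,-1]^T$, $r=Cz$ and $H_0=I_m-2rr^T/\|r\|_2^2$. Theorem 1 of \cite{lzs} and the proof of Theorem 3 there give
\begin{gather}
K=-P^{-1}\big(A^TH_0(z^T\otimes I_m)+[I_n\otimes r^T,\ O]\big),\label{K}\\
KK^T=P^{-1}\big(\|z\|_2^2A^TA-A^Trx^T-xr^TA+\|r\|_2^2I_n\big)P^{-1}.\label{KK}
\end{gather}
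The upper bounds of \cite[Theorem 5]{lzs}, denoted by $m^u(A,b)$ and $c^u(A,b)$, result from replacing $\theta$ by
$$
\theta^u=|P^{-1}A^TH_0|\,|C|\,|z|+|P^{-1}|\,|A^T|\,|r|.
$$
The next lemma separates the part of these formulae that depends only on the Gram matrix $G=C^TC$, or equivalently on the triangular factor.

\begin{lemma}\label{l:norms}
Let $C$ be admissible. Then $G$ determines $x$, $\kappa(A,b)$ and the vectors
$$
\pi_l=\begin{bmatrix}P^{-1}e_l\\0\end{bmatrix},\qquad
\rho_l=\pi_l-2\,\frac{z^TG\pi_l}{z^TGz}\,z,\qquad l=1,\dots,n.
$$
With the seminorms $f_j(g)=\sum_{i=1}^m|c_{ij}|\,|c_i^Tg|$, and $\pi_{lj}$ the $j$th entry of $\pi_l$,
\begin{equation}
\theta_l=\sum_{j=1}^{n+1}f_j(z_j\rho_l+\pi_{lj}z),\qquad
\theta^u_l=\sum_{j=1}^{n+1}\big(|z_j|f_j(\rho_l)+|\pi_{lj}|f_j(z)\big).\label{theta}
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from (\ref{ray}), (\ref{KK}) and $\|C\|_F^2={\rm tr}\,G$. Since $H_0AP^{-1}e_l=H_0C\pi_l=C\rho_l$, formula (\ref{K}) says that $\partial x_l/\partial c_{ij}=-c_i^T(z_j\rho_l+\pi_{lj}z)$. This gives the expression for $\theta_l$. The one for $\theta^u_l$ follows from the same identity and $r=Cz$.
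\end{proof}

\begin{remark}\label{r:two}
The normwise condition number is therefore available after one pass over the rows, from $(n+1)(n+2)/2$ numbers. If a second pass is possible, the sums (\ref{theta}) can be accumulated in it, and all the condition numbers are obtained exactly with $O(n^2)$ stored real numbers. In a single pass the arguments of the $f_j$ become known only after the rows are gone.
\end{remark}

We now construct problems in which many seminorms have to be remembered. Let $k,N\ge1$ be integers with $d=n-2k\ge1$ and $2kN\le m-n-1$, and let $\Lambda>1$. The matrix $C$ consists of a head followed by a tail.

The \emph{head} depends on matrices $V_1,\dots,V_k\in\R^{N\times d}$. For each $t\le k$ and each row $v^T$ of $V_t$, it contains the two rows
\begin{equation}
[\,\Lambda^3e_t^T,\ -\Lambda^3e_t^T,\ v^T,\ v^T1_d\,],\qquad
[\,-\Lambda^3e_t^T,\ \Lambda^3e_t^T,\ v^T,\ v^T1_d\,],\label{head}
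\end{equation}
where $e_t\in\R^k$. These $2N$ rows form \emph{group} $t$.

The \emph{tail} depends on an index $j\le k$ and a vector $g\in\R^d$, and not on the $V_t$. Put
$$
\xi=1_k+(\Lambda^2-1)e_j,\qquad x=[\xi^T,\xi^T,1_d^T]^T,\qquad
B=\Lambda I_d+\Lambda^2(\|g\|_2^2I_d-gg^T).
$$
The tail consists of $m-2kN-n-1$ zero rows, followed by
\begin{equation}
\begin{bmatrix}I_k&O&O&\xi\\O&I_k&O&\xi\\O&O&B&B1_d\end{bmatrix}
\qquad\mbox{and the last row}\qquad\Lambda^{-7}[\,x^TW,\ -1\,].\label{tail}
\end{equation}
The large entries in (\ref{head}) cancel in $Ax$ but add up in $|A||x|$. Hence $\xi$ can emphasize group $j$ without creating a residual. The block $B$ selects the direction $g$, and the last row makes the system inconsistent.

\begin{theorem}\label{t:family}
There is an absolute integer constant $\nu\ge4$ with the following property. Let $M\ge m$ bound the absolute values of all entries of $V_1,\dots,V_k$ and $g$, let $\|g\|_\infty\ge1$, and let $\Lambda\ge M^\nu$. Then, for every $0\le n_1\le n$, the matrix $C$ in (\ref{head})--(\ref{tail}) is admissible with solution $x$, and each of the four numbers
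$$
\bar\chi=m(A,b),\quad m^u(A,b),\quad\Lambda^{-2}c(A,b),\quad\Lambda^{-2}c^u(A,b)
$$
satisfies
\begin{equation}
\big|\,\bar\chi-\lambda(g)\|V_jg\|_1\big|\le4,\qquad\mbox{where}\quad
\lambda(g)=\frac{4\Lambda\|g\|_\infty}{\|g\|_2^2}\ge4M^2.\label{key}
\end{equation}
The matrix $\Lambda^7C$ has the same solution and the same values of $\bar\chi$. If $\Lambda$, $g$ and the $V_t$ are integral, its entries are integers of absolute value at most $\Lambda^{10}$.
\end{theorem}

\begin{proof}
Write $O_M(Y)$ for a quantity of norm at most $M^aY$, where $a$ is an absolute constant that does not depend on $\nu$. By taking $\nu$ large we may assume that each of the finitely many bounds $O_M(\Lambda^{-1})$ below is at most $1/2$. Let $C_0=[A_0,b_0]$ be $C$ without its last row, and let $F=A_0^TA_0$. Then $C_0z=0$, and $F\succeq I_n$ because $B\succeq\Lambda I_d$.

We first check admissibility. Put $\bar\gamma=1+x^TWx$ and $\mu=\Lambda^{-14}\bar\gamma=O_M(\Lambda^{-10})$. Then
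$$
r=Cz=\Lambda^{-7}\bar\gamma e_m,\qquad C^TCz=\mu\tilde Wz .
$$
The matrix $P=A^TA-\mu W$ satisfies $F-P=\mu W-\Lambda^{-14}Wxx^TW$, so that $O\preceq F-P\preceq\mu I_n$. As $\mu\le1/2$,
\begin{equation}
P\succeq\tfrac12I_n,\qquad\|P^{-1}-F^{-1}\|_2\le2\mu.\label{PF}
\end{equation}
Thus $C^TC-\mu\tilde W$ has a positive definite leading block of order $n$ and annihilates $z$. It is therefore positive semidefinite with kernel spanned by $z$. Hence $x$ is the minimizer in (\ref{ray}), $\tilde\sigma^2=\mu>0$, and $C$ is admissible.

Next we remove the last row. We have $H_0=I_m-2e_me_m^T$ and $r_i=0$ for $i<m$. With $w=|C_0||z|$, the first $m-1$ rows therefore contribute $|P^{-1}A_0^T|w$ to both $\theta$ and $\theta^u$. The last row contributes to each of them a nonnegative vector bounded by $2\mu|P^{-1}||x|=O_M(\Lambda^{-8})$. Since $A_0=O_M(\Lambda^3)$ and $w=O_M(\Lambda^5)$, (\ref{PF}) yields
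\begin{equation}
\theta=\theta^0+O_M(\Lambda^{-2}),\qquad\theta^u=\theta^0+O_M(\Lambda^{-2}),\qquad
\theta^0=|F^{-1}A_0^T|\,w.\label{theta0}
\end{equation}
The entries of $w$ are $2\Lambda^3\xi_t+O_M(1)$ in group $t$, $2\xi_t$ in the $t$th row of either identity block, and $O_M(\Lambda^2)$ in the rows containing $B$.

Because the rows (\ref{head}) come in pairs, $F$ is block diagonal up to a permutation. Its blocks on the coordinates $\{t,k+t\}$ and on the last $d$ coordinates are
$$
F_t=I_2+2N\Lambda^6\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
F_*=B^2+2\sum_{t=1}^kV_t^TV_t .
$$
The matrix $F_t^{-1}$ is nonnegative with row sums 1, and it has the eigenvector $[1,-1]^T$ with eigenvalue $(1+4N\Lambda^6)^{-1}$. Therefore
\begin{equation}
\theta^0_t=\theta^0_{k+t}=2\xi_t+\frac{2N\Lambda^3\big(2\Lambda^3\xi_t+O_M(1)\big)}{1+4N\Lambda^6}
=3\xi_t+O_M(\Lambda^{-3}).\label{first}
\end{equation}

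The matrix $B$ has the eigenvalue $\Lambda$ on $g$, and eigenvalues at least $\Lambda^2$ on the orthogonal complement of $g$. Since $F_*\succeq B^2\succeq\Lambda^2I_d$ and $F_*^{-1}-B^{-2}=-F_*^{-1}(F_*-B^2)B^{-2}$, we get
$$
F_*^{-1}=\Lambda^{-2}\frac{gg^T}{\|g\|_2^2}+O_M(\Lambda^{-4}),\qquad
\|F_*^{-1}B\|_2^2\le\|F_*^{-1}\|_2\le\Lambda^{-2}.
$$
Consider $\theta^0_{2k+l}$ for $1\le l\le d$. The identity blocks contribute nothing to it. The rows containing $B$ contribute $O_M(\Lambda^{-1}\Lambda^2)$, and the groups $t\ne j$ contribute $O_M(\Lambda^{-2}\Lambda^3)$. Each row $v^T$ of $V_j$ contributes
$$
2\Big(\Lambda^{-2}\frac{|g_l|\,|v^Tg|}{\|g\|_2^2}+O_M(\Lambda^{-4})\Big)\big(2\Lambda^5+O_M(1)\big).
$$
Adding these terms gives
\begin{equation}
\theta^0_{2k+l}=4\Lambda^3\frac{|g_l|}{\|g\|_2^2}\|V_jg\|_1+O_M(\Lambda).\label{second}
\end{equation}

Now $\|x\|_\infty=\Lambda^2$, $x_t=x_{k+t}=\xi_t$ and $x_{2k+l}=1$. By (\ref{theta0})--(\ref{second}), each $\bar\chi$ is the larger of a number in $[0,4]$, which comes from the first $2k$ coordinates, and the number $\lambda(g)\|V_jg\|_1+O_M(\Lambda^{-1})$. This proves the first inequality in (\ref{key}). The second follows from $\|g\|_2^2\le dM\|g\|_\infty\le M^2\|g\|_\infty$ and $\nu\ge4$. Finally, multiplying $C$ by a positive scalar changes none of $x$, $\theta$, $\theta^u$, and all entries of $C$ other than $\pm\Lambda^3$ are $O_M(\Lambda^2)$.
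\end{proof}

\section{Storage for the mixed and componentwise condition numbers}

Throughout this section $\chi$ is any one of $m(A,b)$, $c(A,b)$, $m^u(A,b)$ and $c^u(A,b)$, and $0\le n_1\le n$ is arbitrary. Except in Theorem \ref{t:cont}, the input is an admissible matrix $C$ whose entries are integers of absolute value at most $2^\tau$. The parameters $m,n,n_1,\tau$ are known in advance.

A \emph{one-pass method with $s$ bits of storage} reads the rows of $C$ in order, is in one of at most $2^s$ states between consecutive rows, and finally returns a number $\hat\chi$. Its update and output rules are arbitrary, and the work done in applying them is not counted. They may depend on the row number and on a random seed, which is independent of the data and is not charged to the storage. The method \emph{has factor} $\alpha\ge1$ if, for every input,
$$
\chi\le\hat\chi\le\alpha\chi\qquad\mbox{with probability at least }2/3.
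$$
It is \emph{rigorous} if, in addition, $\hat\chi\ge\chi$ for every seed. In particular, a deterministic method with factor $\alpha$ is rigorous.

Put $\tau_0=20\nu$ and $h=\lfloor n/3\rfloor$. For integer data we apply Theorem \ref{t:family} to $\Lambda^7C$ with
\begin{equation}
M=2^{\lfloor\tau/(10\nu)\rfloor},\qquad\Lambda=M^\nu.\label{ML}
\end{equation}
Then $\Lambda^{10}\le2^\tau$, and $\log M\ge\tau/\tau_0$ whenever $\tau\ge\tau_0$. We always take $k\le n/6$, so that $d\ge2h$. In the proofs of the lower bounds, outputs for $c(A,b)$ and $c^u(A,b)$ are divided by $\Lambda^2$, so that in all four cases they estimate $\bar\chi$.

\subsection{Bounds within an arbitrary factor}

\begin{theorem}\label{t:any}
Let $n\ge6$, $m\ge2n$, $\alpha\ge1$ and $\tau\ge\tau_0\log(m\alpha)$. Every rigorous one-pass method for $\chi$ with factor $\alpha$ needs
$$
s=\Omega\big(\min\{mn,\ n^3\}\,\tau\big)\quad\mbox{bits}.
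$$
\end{theorem}

\begin{proof}
Choose integers $1\le k\le n/6$ and $1\le N\le h$ that maximize $kN$ subject to $2kN\le m-n-1$. The pair $(1,1)$ is feasible, $m-n-1\ge m/3$, and increasing $k$ or $N$ by one at most doubles $kN$. Hence $kN=\Omega(\min\{m,n^2\})$. By (\ref{ML}), $M\ge m\alpha$.

For $Z=(Z_1,\dots,Z_k)$ with $Z_t\in\{0,\dots,M-1\}^{N\times h}$, and for $l\le h$ and $\zeta\in\{0,\dots,M-1\}^N$, set
\begin{equation}
V_t=[I_N,\ Z_t,\ O],\qquad g=[-\zeta^T,\ e_l^T,\ 0]^T.\label{Vg}
\end{equation}
Then $V_jg=Z_je_l-\zeta$, and (\ref{key}) gives
\begin{equation}
\bar\chi\le4\ \ \mbox{if }Z_je_l=\zeta,\qquad
\bar\chi\ge4M^2-4>4\alpha\ \ \mbox{if }\|Z_je_l-\zeta\|_1\ge1.\label{gap}
\end{equation}

Consider the state reached after the head. For a given seed, say that this state \emph{accepts} $(j,l,\zeta)$ if the method, continued with the tail for $(j,g)$, returns at most $4\alpha$. The tail does not depend on $Z$, so the accepted triples depend only on the state and the seed. By (\ref{gap}) and rigor, acceptance implies $Z_je_l=\zeta$. Conversely, $(j,l,Z_je_l)$ is accepted with probability at least $2/3$.

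By averaging we can fix a seed for which the fraction of the $kh$ columns of $Z$ that are accepted has mean at least $2/3$ over all $Z$. For at least a third of the $M^{khN}$ choices of $Z$, this fraction is then at least $1/2$. The state reached from such a $Z$ determines at least half of its columns, so at most $M^{khN/2}$ choices lead to that state. Consequently $2^s\ge\frac13M^{khN/2}$. Since $h\ge2$ and $M\ge12$, this gives $s=\Omega(khN\log M)$, as claimed.
\end{proof}

\begin{remark}
For $\chi=m(A,b)$, the proof uses the accuracy of the method only on inputs with $m(A,b)\le4$. The same storage is thus needed merely to certify that a very well conditioned problem has mixed condition number at most $4\alpha$.
\end{remark}

Storage in \cite{lzs} is measured in real numbers. The cubic bound persists in this measure if the stored numbers depend continuously on the data, as the entries of a Gram matrix do. The use of the Borsuk--Ulam theorem for such a purpose is familiar from the theory of nonlinear widths \cite{dhm}.

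\begin{theorem}\label{t:cont}
Let $n\ge6$, $k=\lfloor n/6\rfloor$ and $m\ge2kh+n+1$. Write $C_1$ for the first $2kh$ rows of $C$ and $C_2$ for the remaining rows. Suppose that a continuous map $\Psi:\R^{2kh\times(n+1)}\to\R^s$, an arbitrary function $\Phi$ and a finite number $\alpha$ satisfy
$$
\chi\le\Phi(\Psi(C_1),C_2)\le\alpha\chi
$$
for all admissible real $C$. Then $s\ge kh^2=n^3/54-O(n^2)$.
\end{theorem}

\begin{proof}
Take $N=h$, $M=m\alpha$ and $\Lambda=M^\nu$. Use (\ref{Vg}) with $Z$ on the boundary of the cube $[-1,1]^{kh^2}$. The head depends continuously on $Z$. If $s<kh^2$, the Borsuk--Ulam theorem gives a $Z$ such that the heads for $Z$ and $-Z$ have the same image under $\Psi$. Choose $j,l$ with $\|Z_je_l\|_\infty=1$, and append to both heads the tail with $\zeta=Z_je_l$. The two values of $\Phi$ coincide. But (\ref{gap}), which also holds for these real data, shows that the first is at most $4\alpha$ and the second exceeds $4\alpha$.
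\end{proof}

\subsection{Bounds within a factor $1+\varepsilon$}

We need many $\ell_1$ seminorms that differ by a factor $1+\varepsilon$. The following lemma is of the type studied in \cite{li,lww}, and the use of Fourier analysis on the cube comes from \cite{lww}. We claim no novelty for the resulting bound on a single seminorm, and include a short proof that provides the small integer entries required by Theorem \ref{t:family}.

\begin{lemma}\label{l:code}
Let $p\ge1$ and $q\ge0$ be integers and $N=p2^q$. There exist a matrix $U\in\{0,1\}^{N\times p(q+1)}$, a set ${\cal Z}\subseteq\{0,1\}^N$ with $|{\cal Z}|\ge e^{N/8}$, and a set ${\cal Y}$ of at most $((q+1)2^{q+1})^p$ integer vectors $y$ with $\|y\|_\infty\le q+1$, such that

{\rm(i)} $\|Uy+\zeta\|_1\le(q+1)N$ for all $y\in{\cal Y}$ and $\zeta\in{\cal Z}$;

{\rm(ii)} for any distinct $\zeta,\zeta'\in{\cal Z}$, some $y\in{\cal Y}$ satisfies
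$$
\|Uy+\zeta\|_1-\|Uy+\zeta'\|_1\ge\frac{N}{4(q+1)2^{q/2}}.
$$
\end{lemma}

\begin{proof}
Let ${\cal Z}$ be a maximal set with pairwise Hamming distances at least $N/4$. The balls of radius $N/4$ around its elements cover $\{0,1\}^N$, and each has at most $2^Ne^{-N/8}$ points by Hoeffding's inequality. Hence $|{\cal Z}|\ge e^{N/8}$.

Let $U=I_p\otimes U_0$, where $U_0$ has the rows $[u^T,1]$, $u\in\{0,1\}^q$. Let ${\cal Y}$ consist of the vectors whose $p$ blocks each have one of the forms
\begin{equation}
[a^T,\ -t]^T\quad\mbox{or}\quad[-a^T,\ t-1]^T,\qquad a\in\{0,1\}^q,\quad t\in\{0,\dots,q\}.\label{blocks}
\end{equation}
The entries of $Uy$ lie in $[-q-1,q]$, which gives (i).

For an integer $\beta$, put ${\rm sg}(\beta)=1$ if $\beta\ge0$ and ${\rm sg}(\beta)=-1$ otherwise. Then $|\beta+1|-|\beta|={\rm sg}(\beta)$ and ${\rm sg}(-\beta-1)=-{\rm sg}(\beta)$. Let $\delta=(\delta_u)$ be one of the $p$ blocks of $\zeta-\zeta'$. For the two choices in (\ref{blocks}), this block contributes $S(a,t)$ and $-S(a,t)$ to the difference in (ii), where
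$$
S(a,t)=\sum_u{\rm sg}(u^Ta-t)\,\delta_u .
$$
For $0\le\beta\le q$ we have $(-1)^\beta=\sum_{t=0}^q\gamma_t\,{\rm sg}(\beta-t)$, with $\gamma_t=(-1)^t$ for $t\ge1$ and $\gamma_0=(1+(-1)^q)/2$. Indeed, the two sides agree at $\beta=0$ and have the same increments. By Parseval's identity, some $a$ therefore satisfies
$$
\|\delta\|_2\le\Big|\sum_u(-1)^{u^Ta}\delta_u\Big|\le(q+1)\max_t|S(a,t)|.
$$
Since $\|\delta\|_2\ge2^{-q/2}\|\delta\|_1$, a suitable choice in (\ref{blocks}) makes the contribution of the block at least $\|\delta\|_1/((q+1)2^{q/2})$. Summing over the blocks and using $\|\zeta-\zeta'\|_1\ge N/4$ proves (ii).
\end{proof}

\begin{theorem}\label{t:eps}
Let $m\ge2n$, $2^{-n/6}\le\varepsilon\le1/10$, $\tau\ge\tau_0\log(m/\varepsilon)$ and $L=\log(1/\varepsilon)$. Every deterministic one-pass method for $\chi$ with factor $1+\varepsilon$ needs
\begin{equation}
s=\Omega\Big(\min\Big\{mn,\ \frac{n^3}{\varepsilon^2L^5}\Big\}\Big)\quad\mbox{bits}.\label{det}
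\end{equation}
Every randomized one-pass method with this factor, rigorous or not, needs
\begin{equation}
s=\Omega\Big(\min\Big\{\frac{mn}{L},\ \frac{n^2}{\varepsilon^2L^5}\Big\}\Big)\quad\mbox{bits}.\label{ran}
\end{equation}
\end{theorem}

\begin{proof}
Let $q_0$ be the largest integer $q\ge0$ for which
\begin{equation}
8\varepsilon(q+1)^22^{q/2}<1.\label{q}
\end{equation}
Then $q_0+2\le2L\le n/3$, and maximality gives $2^{q_0}=\Omega(\varepsilon^{-2}L^{-4})$. Put $p_0=\lfloor h/(q_0+1)\rfloor$, so that $p_0\ge1$ and $p_0=\Omega(n/L)$. Consider integers with
\begin{equation}
1\le k\le n/6,\qquad1\le p\le p_0,\qquad0\le q\le q_0,\qquad2kN\le m-n-1,\label{range}
\end{equation}
where $N=p2^q$. With the objects of Lemma \ref{l:code}, take
$$
V_t=[U,\ Z_t,\ O],\qquad g=[y^T,\ e_l^T,\ 0]^T,
$$
where $y\in{\cal Y}$, $l\le h$, and each of the $h$ columns of $Z_t$ belongs to ${\cal Z}$. Then $V_jg=Uy+Z_je_l$.

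Fix $(j,l)$. Call $\zeta\in{\cal Z}$ \emph{consistent} with a family of numbers $(\hat\chi_y)_{y\in{\cal Y}}$ if
$$
\lambda(g)\|Uy+\zeta\|_1-4\le\hat\chi_y\le(1+\varepsilon)\big(\lambda(g)\|Uy+\zeta\|_1+4\big)
\qquad\mbox{for all }y\in{\cal Y}.
$$
If every $\hat\chi_y$ is a correct output for the tail $(j,g)$, then $Z_je_l$ is consistent by (\ref{key}). Moreover, at most one $\zeta$ is consistent. For if $\zeta$ and $\zeta'$ both are, then $\lambda(g)\ge4M^2$, $M\ge m/\varepsilon$ and Lemma \ref{l:code}(i) give
$$
\|Uy+\zeta\|_1-\|Uy+\zeta'\|_1\le\varepsilon\|Uy+\zeta'\|_1+\frac{12}{\lambda(g)}\le2\varepsilon(q+1)N
$$
for all $y$. By (\ref{q}) and Lemma \ref{l:code}(ii), this forces $\zeta=\zeta'$.

For a deterministic method, the state after the head thus determines all $kh$ columns of $Z_1,\dots,Z_k$. Hence $s\ge kh\log|{\cal Z}|\ge khN/8$. Maximize $kN$ subject to (\ref{range}). Increasing one of $k,p,q$ by one at most doubles $kN$, so the maximum is $\Omega(\min\{m,\ np_02^{q_0}\})$. This proves (\ref{det}).

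For a randomized method take $p=1$, so that $|{\cal Y}|\le(q+1)2^{q+1}$. Run an odd number $T$ of copies with independent seeds $\omega=(\omega_1,\dots,\omega_T)$, and let $\Sigma$ be their joint state after the head. For any one tail, the median of their outputs is incorrect with probability at most $e^{-T/18}$, by Hoeffding's inequality. Choose $T=O(q+1)$ with $|{\cal Y}|e^{-T/18}\le1/10$. Then each column $Z_je_l$ can be recovered from $(\Sigma,\omega)$ with probability at least $9/10$. Let the columns be independent and uniform in ${\cal Z}$, and let ${\rm I}$ denote mutual information. Independence and Fano's inequality \cite[Chapter 2]{ct} give
$$
Ts\ge\sum_{j,l}{\rm I}(Z_je_l;\Sigma\mid\omega)\ge kh\big(0.9\log|{\cal Z}|-0.47\big)\ge0.4\,kh\log|{\cal Z}|,
$$
where we used $|{\cal Z}|\ge2$. Thus $s=\Omega(khN/L)$. The maximum of $kN$ is now $\Omega(\min\{m,\ n2^{q_0}\})$, and (\ref{ran}) follows.
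\end{proof}

\subsection{Methods that attain the bounds}

Keeping all of $C$ takes $O(mn\tau)$ bits. To reach the other terms in the minima above, we combine Lemma \ref{l:norms} with known tools. These are the merging scheme of Bentley and Saxe \cite{bs}, the Cauchy estimator of Indyk \cite{in} (Cauchy variables are used for first order error bounds in \cite{kf}), and the following result of Talagrand \cite{ta}, in the form of \cite[Theorems 1.1 and 2.3]{cp}. For every real matrix $X$ with $n+1$ columns and every $0<\delta\le1/2$, there is a nonnegative diagonal matrix $D$ with $O(n\delta^{-2}\log(n/\delta))$ nonzero entries such that
\begin{equation}
\|Xg\|_1\le\|DXg\|_1\le(1+\delta)\|Xg\|_1\qquad\mbox{for all }g.\label{sparse}
\end{equation}

\begin{theorem}\label{t:upper}
Let $m>n\ge2$ and $\tau\ge\log m$.

{\rm(i)} There is a deterministic one-pass method for $\chi$ with factor $\sqrt m$ and $O(n^3\tau)$ bits. It stores $(n+1)(n+2)^2/2$ numbers, which are polynomials in the data, and it also applies to real data.

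\noindent If $0<\varepsilon\le1$ and $\tau\ge\log(m/\varepsilon)$, then the factor $1+\varepsilon$ is attained by

{\rm(ii)} a deterministic one-pass method with $O(n^3\varepsilon^{-2}\tau\log^4(m/\varepsilon))$ bits;

{\rm(iii)} a randomized one-pass method with $O(n^2\varepsilon^{-2}\tau\log n)$ bits.
\end{theorem}

\begin{proof}
Each method stores $G$ exactly, in $O(n^2\tau)$ bits. By Lemma \ref{l:norms}, it then suffices to approximate from above, within the stated factor, the $O(n^2)$ values of the $f_j$ that occur in (\ref{theta}).

(i) Store the $n+1$ symmetric matrices $G_j=\sum_ic_{ij}^2c_ic_i^T$. Comparing the 1-norm and the 2-norm on $\R^m$ gives
$$
f_j(g)\le(m\,g^TG_jg)^{1/2}\le\sqrt m\,f_j(g).
$$

(ii) Fix $j$ and put $\delta=1/\lceil4\varepsilon^{-1}\log m\rceil$. For a dyadic block $J$ of $2^t$ consecutive rows, let $f_J(g)=\sum_{i\in J}|c_{ij}||c_i^Tg|$. We represent $J$ by a list of $O(n\delta^{-2}\log(n/\delta))$ of its rows with $c_{ij}\ne0$, together with weights $w_i$ that are positive multiples of $\delta$, such that $\hat f_J(g)=\sum w_i|c_{ij}||c_i^Tg|$ satisfies
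\begin{equation}
f_J\le\hat f_J\le(1+2\delta)^tf_J.\label{level}
\end{equation}
A single row has weight 1. When both halves of a block are complete, we join their lists, apply (\ref{sparse}), and round the nonzero weights up to multiples of $\delta$. Rounding adds at most $\delta f_J$, so (\ref{level}) is preserved. At most $1+\log m$ lists are kept at any time. Since $(1+2\delta)^{\log m}\le1+\varepsilon$, their sum at the end lies between $f_j$ and $(1+\varepsilon)f_j$. Taking $g=e_j$ in (\ref{level}) shows that $w_i\le2m4^\tau$, so a weighted row takes $O(n\tau)$ bits. Summing over the lists and the $n+1$ values of $j$ gives the bound.

(iii) Put $\delta=1/\lceil10/\varepsilon\rceil$. For row $i$, draw a vector $\psi_i$ of $T$ independent standard Cauchy variables, and let $\tilde\psi_i$ be its rounding to multiples of $\delta$. Store the matrices $Y_j=\sum_i|c_{ij}|\tilde\psi_ic_i^T$. Fix $g$. Without rounding, the entries of $Y_jg$ would be independent copies of $f_j(g)$ times a standard Cauchy variable. The absolute value of such a variable has median 1 and density bounded below near 1. By Hoeffding's inequality, the sample median of the absolute values is within $\delta f_j(g)$ of $f_j(g)$, except with probability $2e^{-\Omega(\delta^2T)}$. Rounding changes each entry by at most $\delta f_j(g)$. Outside this event, the median of the entries of $|Y_jg|$, divided by $1-2\delta$, lies between $f_j(g)$ and $(1+\varepsilon)f_j(g)$.

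The arguments in (\ref{theta}) do not depend on the $\psi_i$. With $T=O(\varepsilon^{-2}\log n)$, all the estimates are therefore correct with probability at least $9/10$. With probability at least $9/10$, no entry of any $\psi_i$ exceeds $10mT$ in absolute value; otherwise the method gives up. The entries of $Y_j/\delta$ are then integers of $O(\tau)$ bits, and there are $(n+1)^2T$ of them.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{t:any}, the least storage of a rigorous method with factor $\alpha\ge\sqrt m$ is $\Theta(\min\{mn,n^3\}\tau)$. The order $n^3$ in Theorem \ref{t:cont} is also attained. If $\tau=O(\log(m/\varepsilon))$, both bounds of Theorem \ref{t:eps} are sharp up to powers of $\log(m/\varepsilon)$. We have not optimized these powers; see \cite{rr,wwxz} for recent improvements of the tools in (ii). We make no claim about the running time of (ii), which has to select a matrix $D$ satisfying (\ref{sparse}) without error.
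\end{remark}

\begin{remark}
Take $\varepsilon=1/m$ in (\ref{det}). For $2n\le m\le2^{n/6}$ and $\tau\ge2\tau_0\log m$, any deterministic one-pass evaluation of the exact value of $\chi$ needs $\Omega(mn)$ bits. This includes the compact upper bounds of \cite{lzs}. At the other end, for $m\ge n^2$, Theorems \ref{t:any} and \ref{t:upper}(iii) show that ruling out underestimates multiplies the storage for factor 2 by $\Omega(n/\log n)$.
\end{remark}

\section{Examples}

The examples are worked out analytically. The first illustrates Theorem \ref{t:family}. The other two concern models from \cite{lzs} in which the cost is lower.

\begin{example}
Take $m=10$, $n=5$, $k=2$, $N=d=1$, $j=1$ and $g=1$ in (\ref{head})--(\ref{tail}). Compare the heads given by $(V_1,V_2)=(1,0)$ and $(V_1,V_2)=(0,1)$. They have the same Gram matrix. The two problems therefore share their triangular factor, their normwise condition number and their solution $x=[\Lambda^2,1,\Lambda^2,1,1]^T$. If $t$ is the index with $V_t=1$, then $F_*=\Lambda^2+2$ and
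$$
\theta^0_5=2+\frac{4\Lambda^3\xi_t}{\Lambda^2+2}.
$$
With (\ref{theta0}) and (\ref{first}), this gives the following leading terms as $\Lambda\to\infty$.
\begin{center}
\begin{tabular}{ccc}
\hline
$(V_1,V_2)$&$m(A,b)$ and $m^u(A,b)$&$c(A,b)$ and $c^u(A,b)$\\\hline
$(1,0)$&$4\Lambda$&$4\Lambda^3$\\
$(0,1)$&$3$&$4\Lambda$\\\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
In the intercept model of \cite[Example 3]{lzs}, the exact column is left unperturbed. Suppose more generally that only $[A_2,b]$ is perturbed, with $A_1$ arbitrary. The sums in (\ref{theta}) then run over $j>n_1$, and the method of Theorem \ref{t:upper}(i) stores only $n_2+2$ matrices.

Conversely, the proof of Theorem \ref{t:family} applies to any diagonal $W$ with entries 0 and 1. If $2k\le n_2$, we may place the first $2k$ columns of the construction in $A_2$. Omitting the columns of $A_1$ from $w$ keeps the terms $2\Lambda^3\xi_t$ and $2\xi_t$, and can only decrease the others, so (\ref{key}) remains true. The proof of Theorem \ref{t:any} now applies with the extra restriction $k\le n_2/2$. Under its assumptions, and for $n_2\ge2$, $m\ge n^2$ and $\alpha\ge\sqrt m$, the least storage of a rigorous method is $\Theta(n_2n^2\tau)$. Each perturbed column costs as much as one more triangular factor, up to a constant.
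\end{example}

\begin{example}
In the transfer function model of \cite[Example 1]{lzs}, the row at time $t$ is
$$
[u(t-1),\dots,u(t-n_1),\ -y(t-1),\dots,-y(t-n_2),\ y(t)].
$$
Let $v_t\in\R^{4n+2}$ collect the samples of $u$ and $y$ at the times $t-n,\dots,t+n$. If column $j$ holds $\pm y(t-\ell)$, then shifting the summation index by $\ell$ gives
$$
f_j(g)=\sum_t|y(t)|\,|v_t^TS_jg|+\mbox{boundary terms}.
$$
Here $S_j$ is a fixed matrix with entries $0,\pm1$, the range of $t$ does not depend on $j$, and the boundary terms involve only the first and last $O(n)$ samples. The columns holding $u$ are treated alike. Two seminorms on $\R^{4n+2}$ therefore replace the $n+1$ seminorms $f_j$. On such data, and under the assumptions of Theorem \ref{t:upper}(ii), the factor $1+\varepsilon$ is attained deterministically with $O(n^2\varepsilon^{-2}\tau\log^4(m/\varepsilon))$ bits.
\end{example}

\section{Conclusion}

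We have determined, up to logarithmic factors and in the parameter ranges of Theorems \ref{t:any} and \ref{t:eps}, how far the storage savings of \cite{lzs} can be carried when each row is seen only once. The normwise condition number needs only the triangular factor. For data of logarithmic precision, a guaranteed bound on the mixed or componentwise condition number needs $\Omega(\min\{mn,n^3\})$ words in the worst case, even if a polynomially large overestimate is accepted. Passing to the Kronecker-product-free upper bounds does not lower this cost. The cubic term can be avoided by reading the data twice, by accepting a chance of underestimation, or by using the shift structure of the transfer function model. We do not know whether the nearly quadratic storage obtained for that model is necessary.

\end{document}
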